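# A Short Proof of Mean Square Convergence for Holmes's Identification Procedures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A communication channel is often identified from records of its input and output, both of which are noisy. Holmes (Ref. 1) proposed a recursive estimate for this problem. He proved that, under conditional moment assumptions on the input, it converges in mean square to an explicit and generally biased limit. This article gives a shorter, self-contained proof of that theorem. The assumptions are stated in Section 3.

The system and the measurements are

$$v_n=\sum_{j=0}^{\ell-1}\phi_j u_{n-j},\qquad u'_n=u_n+\epsilon_n,\qquad v'_n=v_n+\delta_n. \tag{1}$$

As in Ref. 1, the sequences $u$, $\epsilon$, $\delta$ are mutually independent. Each noise sequence has independent terms of mean zero, with variances $\sigma_\epsilon^2$ and $\sigma_\delta^2$, respectively.

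The usual proofs of such theorems go back to Robbins and Monro (Ref. 2) and have two stages. The first expands a square to obtain, for the mean square error $b$ and the gain $\gamma$, a recursion

$$b_{\rm next}\le(1-2\lambda\gamma+C\gamma^2)\,b+C\gamma^2. \tag{2}$$

The second shows that the accumulated additive terms are harmless. For this, Holmes appeals to Kronecker's theorem, and Gladyshev (Ref. 3) reweights the errors by an infinite product. The shortest route known to me uses a lemma on perturbed linear recursions (Polyak, Ref. 4), which is usually proved by subtracting a small constant and iterating. Recent treatments, which also give rates for particular gains, unroll the recursion (Ref. 5) or combine auxiliary iterates with an induction for boundedness (Ref. 6).

Here Eq. (2) is never formed. We fix a tolerance $\eta>0$ and measure the whole update, noise included, against $\max(b,\eta)$. For small gains this gives

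$$b_{\rm next}\le(1-\lambda\gamma)\max(b,\eta).$$

There is no additive term to accumulate, and convergence follows from the definition of a limit.

The ingredients are classical. A maximum of this kind appears in Dvoretzky's theorem (Ref. 7) and in its proof by Derman and Sacks (Ref. 8). There it bounds the conditional mean of the next iterate, and the noise needs a separate argument. That noise proportional to the error does not spoil a contraction is also familiar (e.g., Ref. 9). The contribution here is to apply the maximum to the mean square of the entire step, which removes the second stage. The saving is large relative to Ref. 1 and modest relative to Ref. 4.

## 2. The First Algorithm

Throughout, $m$ runs over the update times $\ell,2\ell,3\ell,\dots$, and vectors are columns. Put $\boldsymbol\phi=(\phi_0,\dots,\phi_{\ell-1})^T$ and $\mathbf u_m=(u_m,\dots,u_{m-\ell+1})^T$, and define $\mathbf u'_m$ and $\boldsymbol\epsilon_m$ likewise. Holmes's algorithm is

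$$\mathbf x^{m+\ell}=\mathbf x^m-\gamma_m\mathbf g_m,\qquad \mathbf g_m=\mathbf u'_m\big[(\mathbf u'_m)^T\mathbf x^m-v'_m\big],\qquad \gamma_m=4a_m. \tag{3}$$

The starting vector $\mathbf x^\ell$ may be constant. More generally, it may be any square-integrable vector such that $(\mathbf x^\ell,u)$ is independent of the noises. Since $\mathbf x^m$ involves only measurements up to time $m-\ell$, the pair $(\boldsymbol\epsilon_m,\delta_m)$ is independent of $(\mathbf x^m,\mathbf u_m)$.

We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(E|Z|^2)^{1/2}$.

## 3. Convergence of the Estimate

**Theorem 1.** Suppose that, for a fixed matrix $R$ and a constant $\kappa$,

(a) $a_m\ge0$, $a_m\to0$, and $\sum_m a_m=\infty$;

(b) $E[\mathbf u_m\mathbf u_m^T\mid\mathbf x^m]=R$, and $H=R+\sigma_\epsilon^2I$ is positive definite;

(c) $E[\,|\mathbf u'_m|^4\mid\mathbf x^m]\le\kappa^4$.

Then $\mathbf x^m$ converges in mean square to $\boldsymbol\theta=H^{-1}R\boldsymbol\phi$.

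*Proof.* Let $\mathbf e_m=\mathbf x^m-\boldsymbol\theta$ and $b_m=\|\mathbf e_m\|^2$, and let $\lambda>0$ be the least eigenvalue of $H$. Since $\mathbf u_m=E[\mathbf u'_m\mid\mathbf u_m]$, Jensen's inequality gives $E|\mathbf u_m|^4\le\kappa^4$. Substitute $v'_m=\mathbf u_m^T\boldsymbol\phi+\delta_m$ in $\mathbf g_m$. Condition (c) and the triangle and Schwarz inequalities give

$$\|\mathbf g_m\|\le\kappa^2\|\mathbf x^m\|+\kappa^2|\boldsymbol\phi|+\kappa\sigma_\delta\le K\sqrt{b_m}+D \tag{4}$$

with constants $K$ and $D$. In particular, every $b_m$ is finite, by induction. By Condition (b) and the independence noted in Section 2, $E[\mathbf g_m\mid\mathbf x^m]=H\mathbf x^m-R\boldsymbol\phi=H\mathbf e_m$. Thus

$$E\langle\mathbf e_m,\mathbf g_m\rangle\ge\lambda b_m. \tag{5}$$

Fix $\eta>0$ and put $B_m=\max(b_m,\eta)$. By Eq. (4), $\|\mathbf g_m\|^2\le CB_m$, where $C=(K+D/\sqrt\eta)^2$. Consider only $m$ so large that $C\gamma_m\le\lambda$ and $2\lambda\gamma_m\le1$ from then on. Then

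$$b_{m+\ell}=\|\mathbf e_m-\gamma_m\mathbf g_m\|^2\le(1-2\lambda\gamma_m)\,b_m+\lambda\gamma_mB_m\le(1-\lambda\gamma_m)B_m. \tag{6}$$

So once $b_m\le\eta$, it stays there. Until then it drops by at least $\lambda\eta\gamma_m$ at each update, which cannot continue forever because $\sum\gamma_m=\infty$. Hence $b_m\le\eta$ for all large $m$. ∎

This contains Theorem 1 of Ref. 1. Holmes's assumption $\sum a_m^2<\infty$ implies $a_m\to0$, and his positive definite $R$ makes $H$ positive definite. His conditional fourth-moment bound $c_1$ gives Condition (c) with $\kappa^4=\ell^2c_1$. His stationarity assumption and his bound on $E[u_m^2\delta_m^2\mid\mathbf x^m]$ are not needed. That vanishing gains suffice for results of this type is already known (Ref. 4).

Two of his hypotheses are read here as his proof uses them. The gains are summed over the update times, since no other gains enter the algorithm. The fourth-moment bound, printed for the scalar $u'_m$, applies to every entry of $\mathbf u'_m$, as his Eqs. (10) and (12) require. Section 6 shows that the theorem is false if the bound is imposed on the newest entry alone.

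His criterion for consistency follows at once. Since $\boldsymbol\theta-\boldsymbol\phi=-\sigma_\epsilon^2H^{-1}\boldsymbol\phi$, a nonzero $\boldsymbol\phi$ is recovered exactly when $\sigma_\epsilon^2=0$.

## 4. The Bias-Corrected Algorithm

The last paragraph of the proof used only Condition (a), the relation $\mathbf e_{m+\ell}=\mathbf e_m-\gamma_m\mathbf g_m$ with square-integrable initial error, the outer bound in Eq. (4), and Eq. (5). It therefore yields Holmes's other two theorems as well. His second algorithm, started as in Section 2, is

$$\mathbf y^{m+\ell}=\mathbf y^m-\gamma_m\mathbf g_m,\qquad \mathbf g_m=\big[\mathbf u'_m(\mathbf u'_m)^T-\sigma_\epsilon^2I\big]\mathbf y^m-\mathbf u'_mv'_m. \tag{7}$$

**Theorem 2.** If Conditions (a)–(c) hold with $\mathbf y^m$ in place of $\mathbf x^m$, and $R$ is positive definite, then $\mathbf y^m$ converges in mean square to $\boldsymbol\phi$.

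*Proof.* Take $\mathbf e_m=\mathbf y^m-\boldsymbol\phi$. The correction adds at most $\sigma_\epsilon^2\|\mathbf y^m\|$ to $\|\mathbf g_m\|$, so the outer bound in Eq. (4) holds with new constants. Also $E[\mathbf g_m\mid\mathbf y^m]=R\mathbf e_m$, so Eq. (5) holds with $\lambda$ the least eigenvalue of $R$. ∎

## 5. Singular Input Covariance

**Theorem 3.** Suppose that $\sigma_\epsilon^2=0$, that Conditions (a) and (c) hold, and that $E[\mathbf u_m\mathbf u_m^T\mid\mathbf x^m]=R\ne0$. Then $R(\mathbf x^m-\boldsymbol\phi)$ converges in mean square to zero.

*Proof.* Let $P$ be the orthogonal projection onto the range of $R$, and take $\mathbf e_m=P(\mathbf x^m-\boldsymbol\phi)$. Since $E|(I-P)\mathbf u_m|^2=\operatorname{tr}[(I-P)R]=0$, we have $P\mathbf u_m=\mathbf u_m$ almost surely. Therefore

$$\mathbf g_m=\mathbf u_m\mathbf u_m^T\mathbf e_m-\delta_m\mathbf u_m,\qquad \mathbf e_{m+\ell}=\mathbf e_m-\gamma_m\mathbf g_m.$$

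This gives $\|\mathbf g_m\|\le\kappa^2\|\mathbf e_m\|+\kappa\sigma_\delta$ and $E[\mathbf g_m\mid\mathbf x^m]=R\mathbf e_m$. Thus Eq. (5) holds with $\lambda$ the least nonzero eigenvalue of $R$. Hence $\|\mathbf e_m\|\to0$, and $R(\mathbf x^m-\boldsymbol\phi)=R\mathbf e_m$. ∎

## 6. An Example

This example is not used in the proofs. It shows that a conditional fourth-moment bound on the newest sample alone cannot replace Condition (c).

Let $S$ be symmetric, with $P(S=0)\ge\tfrac12$, $ES^2=1$, $ES^4<\infty$, and $ES^6=\infty$. Put $N=2+S^4$. Given $S$, let $T$ equal each of $\pm\sqrt N$ with probability $1/(2N)$, and $0$ otherwise. Then $E[T^2\mid S]=1$ and $E[T^4\mid S]=N$.

Take independent copies $(S_i,T_i)$, $i\in\mathbb Z$, and an independent fair bit $J$. Define the stationary input

$$u_{2i+J}=S_i,\qquad u_{2i+J+1}=T_i.$$

Let $\ell=2$, $\boldsymbol\phi=0$, $a_m=1/m$, and $\mathbf x^2=(1,0)^T$, with no measurement noise. Then $\boldsymbol\theta=0$.

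Given $J$ and all earlier samples, each sample has mean $0$ and variance $1$, and vanishes with probability at least $\tfrac12$. So Condition (b) holds with $R=I$. Given $J$, the sample $u_m$ is independent of those up to time $m-2$, so $E[u_m^4\mid\mathbf x^m]\le EN<\infty$. The remaining hypotheses of Ref. 1 hold trivially.

The event $\{J=0,\ S_2=0\}$ has probability at least $\tfrac14$ and is independent of $(T_0,S_1,T_1)$. On it, Eq. (3) shows that the second entry of $\mathbf x^6$ is $-2T_0S_1(1-T_1^2)$. Hence

$$b_6\ge E[S^2(1+S^4)]=\infty.$$

Every later block $\mathbf u_m$ vanishes with conditional probability at least $\tfrac14$, leaving the estimate unchanged. Thus $b_{m+2}\ge b_m/4$, and $b_m=\infty$ for all $m\ge6$.

## 7. Conclusions

Under Conditions (a)–(c), Holmes's main theorem follows from a bound on the size of the update, a formula for its conditional mean, and the single inequality (6). The proof needs no lemma on perturbed recursions, no infinite product, no martingale theorem, and no preliminary uniform bound on the errors. The same inequality covers the bias-corrected algorithm and the singular case, under the conditions of Theorems 2 and 3. No rate of convergence is claimed.
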